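# Average-case linear matrix factorization at every width

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear matrix is a matrix of polynomials of degree at most one. Kayal, Nair and Saha showed that a product $F=X_1\cdots X_d$ of random $w\times w$ linear matrices in $n$ variables can be factored in polynomial time from blackbox access, provided that $n\ge 2w^2$ and the field is finite of large characteristic. They asked whether the factorization is even unique when $w$ is much larger than $\sqrt n$.

We remove the restriction on the width. For every $n\ge2$ and every $w\geq 2$, a random product factors uniquely, and the factors can be found over the base field in randomized time $(wdn\log q)^{O(1)}$. This holds over $\mathbb Q$, and over $\mathbb F_q$ in any characteristic once $q$ is polynomially large. For $n\ge3$ it holds over every finite field, including $\mathbb F_2$, as long as $d\le 2^{c(n+\sqrt w)}$ for a constant $c>0$.

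The algorithm is a worst-case algorithm for all nonsingular matrices whose rank drops by two only in codimension at least three. With "two" in place of "three", the problem is NP-hard. The main idea is that the degree of the kernel of $F$ along a factor of $\det F$ tells us which $X_i$ that factor came from.

## 1 Introduction

### 1.1 Motivation and an overview

**Products of linear matrices.** Suppose we can evaluate a $w\times w$ polynomial matrix $F$ that is a product of $d$ linear matrices, and we want to find such a product. For $w=1$ this is a case of blackbox polynomial factoring [KT90]. For larger $w$ it is the problem of learning an algebraic branching program (ABP) with $w$ sources and $w$ sinks. As noted in [KNS19], the worst case for $w=3$ already contains formula reconstruction, by [BC92]. One therefore studies random or non-degenerate products.

**The width barrier.** Kayal, Nair and Saha [KNS19] factor a random product over $\mathbb F_q$ in polynomial time when $n\ge2w^2$ and the characteristic is at least $(wdn)^7$. Their output lies over $\mathbb F_{q^w}$. They recover each $X_i$ from $\det X_i$ by an equivalence test for the determinant. This requires the $w^2$ entries of $X_i$ to be linearly independent, so the method stops at $w\approx\sqrt n$.

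Later work improved the equivalence test. Garg, Gupta, Kayal and Saha [GGKS19] gave a test that stays in the base finite field. They also showed, under GRH, that the test over $\mathbb Q$ is as hard as factoring squarefree integers. The algorithms of [KNST17] and [MNS20] need only one entry or the trace of $F$, but they assume about $w^2d$ variables. We know of no earlier efficient factorization algorithm for $w\gg\sqrt n$.

**Other related work.** Divisors of univariate matrix polynomials are classically described by spectral data [GLR82]. In two variables, every factorization of the determinant lifts to the matrix [GB82]. Arvind and Joglekar [AJ22] efficiently factor univariate and noncommutative polynomial matrices into irreducible ones. The factors in these last two results need not be linear.

**Our contribution.** We show that two variables suffice for every width (Theorem 1). This follows from a worst-case algorithm whose hypothesis concerns only the input matrix (Theorem 2). The codimension in that hypothesis is the best possible (Theorem 3). We also record a modest bound for reconstruction from a single entry, valid at every width (Theorem 4).

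**Our approach.** We do not recover $X_i$ from its determinant. We first determine the order of the determinants, after which the matrices are obtained by linear algebra.

*Step 1 (main step).* Restrict $F$ to a plane. On the curve defined by a factor $g$ of $\det F$, the kernel of $F$ is a line bundle. We call the negative of its degree, divided by $\deg g$, the *slope* of $g$. If $g$ divides $\det X_i$, then each matrix to the right of $X_i$ adds exactly $w-1$ to the slope, and $X_i$ itself adds between $0$ and $w-1$. So sorting by slope sorts the factors by position.

*Step 2.* Once the determinants are in order, the partial products on a line are the unique solutions of linear systems.

*Step 3.* We show that a random product satisfies the hypothesis needed for Steps 1 and 2. Over a fixed field with few variables, this is a problem about random matrices over function fields.

Kernel bundles are a classical tool for determinantal representations [Vin89, Bea00, KV12]. The kernel of $F$ modulo a factor of $\det F$ is also used in [KNS19], to test whether an already recovered matrix comes last. Step 2 is a form of the divisor theory of [GLR82]. Step 3 combines row exposure against unstructured kernel vectors, as in [Map10], with tracking of components by Bézout's theorem, as in [Poo04].

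### 1.2 The problems

Throughout, $\mathbb F$ is $\mathbb F_q$ or $\mathbb Q$, and $w\ge2$. A *random linear matrix* has independent coefficients, uniform in $\mathbb F_q$ or in $\{1,\dots,q\}$ respectively.

**Definition 1.1 (Factorization).** Let $F$ be a $w\times w$ matrix of $n$-variate polynomials of degree at most $d$. A *factorization* of $F$ is an expression $F=X_1\cdots X_d$ with $w\times w$ linear matrices $X_i$. Another factorization $Y_1\cdots Y_d$ is *equivalent* to it if $Y_i=C_{i-1}^{-1}X_iC_i$ for invertible constant matrices $C_i$ with $C_0=C_d=I$.

**Definition 1.2 (Random product and ABP [KNS19]).** A *random $(w,d,n)$-matrix product* is a product of $d$ independent random $w\times w$ linear matrices in $n$ variables. A *random $(w,d,n)$-ABP* is defined in the same way, except that $X_1$ is a row and $X_d$ is a column.

**Problem 1.** Given $w,d,n$ and blackbox access to a random matrix product, find a factorization.

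**Problem 2.** Given $w,d,n$ and blackbox access to the polynomial computed by a random ABP, find an ABP of the same shape for it.

We homogenize $F$ to degree $d$ with a variable $x_0$, so that the $X_i$ become matrices of linear forms. Let $\Sigma(F)\subseteq\mathbb P^n$ be the set of points, over the algebraic closure, at which $F$ has rank at most $w-2$. It is the zero set of the adjugate $\operatorname{adj}F$.

**Definition 1.3 (Tame and thin matrices).** Let $n\ge 2$. The matrix $F$ is *tame* if $\det F\ne0$ and $\Sigma(F)$ has codimension at least three. For $n=2$ the latter means that $\Sigma(F)$ is empty. A matrix $X$ of linear forms is *thin* if $Xv=g\cdot c$ for a linear form $g$ and vectors $v,c\in\mathbb F^w$ with $v\neq0$.

### 1.3 Our results

The factorization algorithm queries $F$ over a field $\mathbb K$ whose size is at least a suitable polynomial in $wdn$. If $\mathbb F$ is that large, then $\mathbb K=\mathbb F$. Otherwise $\mathbb K$ is an extension of degree $O(\log(wdn))$. Put

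$$\kappa=\begin{cases}\max\{\lfloor (n+1)/3\rfloor,\ \lfloor\sqrt w/8\rfloor\}&\text{if }\mathbb F=\mathbb F_q\text{ and }n\ge3,\\ \lfloor (n+1)/3\rfloor&\text{otherwise.}\end{cases}$$

**Theorem 1 (Average-case matrix factorization).** *Let $n\ge2$, $w\ge2$ and $d\ge1$. There is a randomized algorithm running in time $(wdn\log q)^{O(1)}$ such that a random $(w,d,n)$-matrix product $F=X_1\cdots X_d$ satisfies the following with probability $1-O((wd)^7q^{-\kappa})$.*

1. *Given blackbox access to $F$, the algorithm outputs a factorization of $F$ over $\mathbb F$ with probability at least $3/4$.*
2. *Every factorization of $F$, over any extension of $\mathbb F$, is equivalent to $X_1\cdots X_d$.*

**Remarks:**

1. *Comparison to [KNS19].* The condition $n\ge2w^2$ becomes $n\ge2$. The characteristic is arbitrary, the output needs no field extension, and no integer factoring is needed over $\mathbb Q$. Part 2 answers question (d) in Section 1.5 of that paper.
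2. *One variable is too few.* For $n=1$ and $d\ge2$, a generic product has many inequivalent factorizations over $\overline{\mathbb F}$ [GLR82].
3. *Small fields.* For $n\ge3$, any $q$ and $d\le2^{c(n+\sqrt w)}$, the failure probability is $2^{-\Omega(n+\sqrt w)}$ as $n+w$ grows. Some bound on $d$ is needed, since a long enough random product has a zero factor.

**Theorem 2 (Factoring a tame matrix).** *There is a randomized algorithm that takes $w,d,n$ and blackbox access to a tame matrix $F$. With probability at least $3/4$, it outputs a factorization of $F$ over $\mathbb F$ if one exists, and reports that there is none otherwise. Its running time is polynomial in $w,d,n$ and $\beta$. Here $\beta=\log q$ over $\mathbb F_q$, and over $\mathbb Q$ it is the bit length of the coefficients of $F$ written over a common denominator.*

*Moreover, if $F=X_1\cdots X_d$ over $\mathbb F$ and no $X_i$ is thin, then every factorization of $F$ over any extension of $\mathbb F$ is equivalent to this one.*

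**Remark.** Tameness takes the place of the purity condition of [KNS19]. We assume nothing about linear independence of entries or irreducibility of the $\det X_i$. Pure products do not exist when $w^2>n+1$. We do not claim that every pure product is tame.

**Theorem 3 (Hardness in codimension two).** *Fix a finite field $\mathbb F_q$ and $n\ge2$. Deciding whether an explicitly given $F$ has a factorization over $\mathbb F_q$ is NP-hard under zero-error randomized reductions. This holds even if $\det F$ is squarefree and $\Sigma(F)$ has codimension two.*

**Theorem 4 (ABP reconstruction at every width).** *Over $\mathbb F_q$, Problem 2 has a deterministic algorithm that runs in time $q^{O(w^2(n+d)\log w)}$ and succeeds with probability at least $1-(wd)^2/q$ over the input.*

**Remark.** Theorem 4 is elementary and far from efficient. Its interest is that it allows superlinear width, whereas the algorithm for Problem 2 in [KNS19] needs $w\le\sqrt n/2$. That paper calls an algorithm nontrivial if its time is subexponential in $w^2dn$. Theorem 4 is nontrivial in this sense whenever $w,q\le n^{O(1)}$ and $d=n^{\Theta(1)}$.

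### 1.4 The algorithm and its analysis

Algorithm 1 is the algorithm of Theorems 1 and 2. It uses a set $S\subseteq\mathbb K$ of size $(wdn)^{O(1)}$. If any step cannot be carried out, it reports that there is no factorization.

---

**Algorithm 1** Factorization by slopes

INPUT: Blackbox access to a tame matrix $F$.
OUTPUT: A factorization of $F$ over $\mathbb F$, if one exists.

/\* Ordering the factors of the determinant \*/

1. Pick $p_0,\dots,p_n\in S^{n+1}$ at random. Let $\Pi$ be the plane through $p_0,p_1,p_2$.
2. Interpolate $\det F$ and $\operatorname{adj}F$ on $\Pi$. Factor $\det F|_\Pi$ over $\mathbb K$ and compute the slope of each irreducible factor.
3. List the factors, with multiplicity, by non-increasing slope. Cut the list into $d$ consecutive blocks of total degree $w$. Let $h_i$ denote the divisor of $\det F$ whose restriction to $\Pi$ is the product of block $i$.

/\* Recovering the matrices on lines \*/

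4. For $j\in[n]$, factor $\det F$ on the span of $\Pi$ and $p_j$. Match its factors with those on $\Pi$ to obtain every $h_i(tp_0+p_j)$ up to a scalar.
5. For $i\in[d]$ and $j\in[n]$, solve for the matrix $R(t)=t^{d-i+1}I+t^{d-i}A_{ij}+\cdots$ such that
$$R(t)\cdot\operatorname{adj}F(tp_0+p_j)\equiv0\pmod{(h_i\cdots h_d)(tp_0+p_j)}.$$
6. Define $Y_i$ by $Y_i(p_0)=I$ and $Y_i(p_j)=A_{ij}-A_{i+1,j}$, where $A_{d+1,j}=0$. Replace $Y_1$ by $F(p_0)Y_1$.

/\* Returning to the base field \*/

7. If $\mathbb K\ne\mathbb F$, do the following for $i=d,\dots,2$. Find the invertible $E$ that puts the $w\times w(n+1)$ coefficient matrix of $Y_i$, in the original variables, in reduced row echelon form. Replace $Y_{i-1},Y_i$ by $Y_{i-1}E^{-1},EY_i$.
8. Check that the $Y_i$ are over $\mathbb F$, and test $F=Y_1\cdots Y_d$ at a random point of $S^{n+1}$. Output $Y_1,\dots,Y_d$.

---

#### 1.4.1 Analysis of Algorithm 1

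If $F$ has no factorization over $\mathbb F$, step 8 rejects with high probability. Suppose it has one. By Claim 2.2, we may assume that $p_0,\dots,p_n$ is a *good frame*, as defined in Section 2.3. The three stages then behave as follows.

1. *Ordering (Steps 1–3).* The slopes are computed by linear algebra (Lemma 4.5). By Lemma 4.4, however ties are broken, there is a factorization $X_1\cdots X_d$ over $\mathbb F$ with $\det X_i$ proportional to $h_i$.
2. *Recovery (Steps 4–6).* By Lemma 4.6, each system in step 5 has exactly one solution, and $Y_1\cdots Y_d$ is equivalent to $X_1\cdots X_d$ over $\mathbb K$.
3. *Descent (Step 7).* Write $Y_i=C_{i-1}^{-1}X_iC_i$, and suppose that $C_i$ is over $\mathbb F$, as it is for $i=d$. The echelon form of $Y_i$ is that of $X_iC_i$, which has rank $w$ and is defined over $\mathbb F$. Hence the updated matrix $C_{i-1}E^{-1}$ is over $\mathbb F$. By induction, so are all the $Y_i$.

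Steps 1–6 form a constant number of rounds. Each round consists of polynomially many independent interpolations, linear systems and factorizations in at most four variables, all of polynomial size. So the running time is polynomial, including the bit complexity over $\mathbb Q$.

#### 1.4.2 Proof strategy for Theorem 1

By Theorem 2, it suffices to show that a random product is tame and has no thin factor. When $q^n$ is large, we apply the Schwartz–Zippel lemma on a plane defined over a function field. When only $w$ is large, we expose the rows and columns of each $X_i$ alternately and follow the rank along all curves at once.

### 1.5 A few questions

(a) Does Theorem 1 hold for $n=2$ over $\mathbb F_2$ as $w$ grows? A random product then fails to be tame with probability bounded away from zero.

(b) Can a product be factored in polynomial time whenever the $\det X_i$ are irreducible and pairwise coprime?

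(c) Can Problem 2 be solved for $w=n^2$ in time polynomial in $\binom{n+d}{d}$?

## 2 Preliminaries

### 2.1 Notations

We write $\mathbb V(\cdot)$ for a projective zero set over the algebraic closure, and $\propto$ for equality up to a nonzero scalar. Proportional factors of a polynomial are identified. A matrix polynomial in $t$ is *monic* if its leading coefficient is $I$. Recall that $\operatorname{adj}(AB)=\operatorname{adj}B\cdot\operatorname{adj}A$. If $A$ has rank $w-1$, then $\operatorname{adj}A$ has rank one, its columns span $\ker A$, and its rows span $\ker A^T$.

### 2.2 Algorithmic preliminaries

**Lemma 2.1 ([Kal85, vzGK85]).** *A polynomial in at most four variables over $\mathbb Q$ or a finite field, given by its list of coefficients, can be factored into irreducibles in randomized polynomial time.*

**Lemma 2.2 (Noether forms [Kal95]).** *For $\delta\ge2$ there are integer polynomials of degree at most $12\delta^6$ in the coefficients of a ternary form of degree $\delta$ with the following property. Over any field, they all vanish if and only if the form is zero or is reducible over the algebraic closure.*

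### 2.3 A few useful facts

We use the Schwartz–Zippel lemma and the following standard facts.

- Three ternary forms of degree $D$ have a common projective zero if and only if their resultant vanishes. The resultant has degree $3D^2$ in their coefficients.
- A subset of $\mathbb P^3$ defined by forms of degree at most $D$ has at most $D^3$ irreducible components (the Bézout inequality).
- The restriction of an absolutely irreducible form to a general plane is absolutely irreducible, in any characteristic (Bertini's theorem [Jou83]).
- The space $\mathbb F_q^a$ has at most $4q^{s(a-s)}$ subspaces of dimension $s$. More than a quarter of all $w\times w$ matrices over $\mathbb F_q$ are invertible.

**Observation 2.1.** *Let $A,B$ be $w\times w$ matrices of rank $w-1$, and let $A\rho=0$ and $\lambda^TB=0$ with $\rho,\lambda\ne0$. Then $AB$ has rank $w-1$ if and only if $\lambda^T\rho\ne0$.*

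Indeed, both conditions say that $\rho$ is not in the image of $B$.

**Claim 2.1 (cf. [Laz81]).** *Let $J\subseteq\mathbb K[z_0,z_1,z_2]$ be generated by forms of degree at most $D$, and let it define a finite subscheme of $\mathbb P^2$. The length of this subscheme is the dimension of the degree-$3D$ part of $\mathbb K[z_0,z_1,z_2]/J$.*

A basis $p_0,\dots,p_n$ of $\mathbb K^{n+1}$ is a *good frame* for $F$ if the following hold, where $\Pi$ is the plane through $p_0,p_1,p_2$.

1. $F(p_0)$ is invertible.
2. The plane $\Pi$ and the lines $p_0p_j$ are disjoint from $\Sigma(F)$.
3. Distinct absolutely irreducible factors of $\det F$ restrict to distinct absolutely irreducible forms on $\Pi$.

The $\mathbb K$-irreducible factors of a form are the products over Galois orbits of its absolutely irreducible factors. So condition 3 gives a bijection between the $\mathbb K$-irreducible factors of $\det F$ and those of its restriction to any $\mathbb K$-subspace containing $\Pi$. This justifies the matching in steps 3 and 4.

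**Claim 2.2.** *If $F$ is tame, random points of $S^{n+1}$ form a good frame with probability $1-(wdn)^{O(1)}/|S|$.*

Both claims are proved in Appendix A.

## 3 Average-case matrix factorization: Proof of Theorem 1

Call a product *bad* if it is not tame or has a thin factor. Theorem 1 follows from Theorem 2 and the next two lemmas.

**Lemma 3.1.** *For $n\ge2$, a random product is bad with probability at most $15(wd)^7q^{-\lfloor (n+1)/3\rfloor}$.*

**Lemma 3.2.** *For $n\ge3$, a random product over $\mathbb F_q$ is bad with probability $O((wd)^7q^{-\lfloor\sqrt w/8\rfloor})$.*

### 3.1 Large fields or many variables: Proof of Lemma 3.1

We first construct one tame product in three variables $z_0,z_1,z_2$ over $\overline{\mathbb F}$. Let $N$ have ones on the superdiagonal and zeros elsewhere, and put
$$T=z_0I+z_1N+z_2N^T.$$
Both $z_1^{w-1}$ and $z_2^{w-1}$ are minors of $T$, and $T=I$ at $(1,0,0)$. So $T$ is tame.

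Now let $G$ be any tame ternary matrix. Change coordinates in $T$ so that $\det T$ and $\det G$ have finitely many common zeros. For $P\in\mathrm{GL}_w$, the matrix $GPT$ has rank at least $w-1$ at every other point. At each common zero, Observation 2.1 requires one condition $\lambda^TP^{-1}\rho\neq0$, and a general $P$ meets all of these. By induction there is a tame product of every length.

For this product, choose three linear combinations of the entries of the adjugate that have no common zero. Form the same combinations for a ternary product with $3w^2d$ indeterminate coefficients. Their resultant is a nonzero polynomial of degree at most $3(wd)^3$ in these coefficients.

Next, let $E_{w1}$ be the matrix unit in position $(w,1)$. The form
$$\det(z_0I+z_1N+z_2E_{w1})=z_0^w\pm z_1^{w-1}z_2$$
is irreducible, so some Noether form does not vanish on it. Multiply the resultant by the values of this Noether form on $\det X_1,\dots,\det X_d$. We get a nonzero polynomial $\Psi$ over $\overline{\mathbb F}$ of degree at most $3(wd)^3+12dw^7\le15(wd)^7$. Over any extension of $\overline{\mathbb F}$, a ternary product with $\Psi\ne0$ is tame and has irreducible $\det X_i$.

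Split $x_0,\dots,x_n$ into three groups, each of size at least $k=\lfloor(n+1)/3\rfloor$. Take new indeterminates $y_0,\dots,y_n$, and substitute $x_j=y_jz_a$ for each $x_j$ in group $a$. A random product becomes a ternary product over $\mathbb F(y_0,\dots,y_n)$. Its $3w^2d$ coefficients are independent, and each is uniform on a set of size at least $q^k$. Hence $\Psi$ vanishes with probability at most $15(wd)^7q^{-k}$.

Suppose $\Psi\neq0$. Then $\det F\ne0$, and $\Sigma(F)$ misses a plane over an extension field, so it has codimension at least three. The determinant of a thin matrix is zero or has a linear factor. Since the restriction of each $\det X_i$ is irreducible of degree $w\ge2$, no $X_i$ is thin. ∎

### 3.2 Small fields: Proof of Lemma 3.2

Put $r=\lfloor\sqrt w/8\rfloor$. We may assume $r\ge1$. Set all variables other than $x_0,\dots,x_3$ to zero. A thin matrix stays thin, and a set of codimension at most two meets this $\mathbb P^3$ in positive dimension. So a bad product stays bad, and we may assume $n=3$.

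In this subsection, a *variety* is an irreducible closed subset $W\subseteq\mathbb P^3$ of positive dimension. Its generic point $\eta=(\eta_0,\dots,\eta_3)$ has coordinates in the function field of $W$, scaled so that one of them is $1$. Some coordinate $\tau$ is then transcendental over $\mathbb F_q$. The rank and kernel of a matrix $B$ *along $W$* are those of $B(\eta)$.

Call $B$ *spread* if, for every variety $W$, the entries of every nonzero kernel vector of $B$ along $W$ span an $\mathbb F_q$-space of dimension greater than $r$.

**Claim 3.1.** *Let $m\ge8r^2$ and $b\in\{m,m+1\}$. A random $m\times b$ matrix $B$ of linear forms is spread with probability at least $1-16q^{-r}$.*

*Proof.* Suppose $B(\eta)\rho=0$, where the entries of $\rho$ span a space $U$ with basis $u=(u_1,\dots,u_s)^T$ and $1\le s\le r$. Write $\rho=Pu$, with $P\in\mathbb F_q^{b\times s}$ of rank $s$. Each row of $BP$ has a coefficient vector $(c_{jk})\in\mathbb F_q^{4s}$, and this vector lies in the kernel of the map
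$$(c_{jk})\mapsto\sum_{j,k}c_{jk}\eta_ju_k .$$
The image of this map contains $U+\tau U$. Multiplication by a transcendental element cannot preserve $U$, so the image has dimension at least $s+1$. Thus all rows of $BP$ lie in one subspace of $\mathbb F_q^{4s}$ of codimension $s+1$.

This last event does not mention $W$, and it depends on $P$ only through its column space. For fixed $P$, the $m$ rows of $BP$ are independent and uniform. A union bound over the two subspaces bounds the probability by
$$16\,q^{s(b-s)+(s+1)(3s-1)-m(s+1)}\le16\,q^{2s^2+3s-1-m}\le16\,q^{-3r^2}.$$
Summing over $s\le r$ proves the claim. ∎

**Claim 3.2.** *Fix a variety $W_0$. With probability $1-O(w^5q^{-r})$, a random $w\times w$ matrix $X$ of linear forms is spread, has rank $w$ along $W_0$, and has rank at least $w-1$ along every variety.*

*Proof.* Let $B_t$ be the top left $\lceil t/2\rceil\times\lfloor t/2\rfloor$ block of $X$. So $B_{t+1}$ adds a row to $B_t$ when $t$ is even, it adds a column when $t$ is odd, and $B_{2w}=X$. Define
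$$e_t(W)=t-2\cdot(\text{rank of }B_t\text{ along }W).$$
Then $0\le e_t(W)\le t$ and $e_{t+1}(W)=e_t(W)\pm1$. Put $t_0=16r^2$, so that $8t_0\le2w$.

Call $W$ *critical at time $t$* if $B_t$ has strictly larger rank along every variety that strictly contains $W$. Such a $W$ is a component of a locus $\{\operatorname{rank}B_t\le k\}$. By the Bézout inequality there are $O(w^4)$ critical varieties at time $t$, and they are determined by $B_t$.

Consider the following event.

$(\ast)$ For every $t_0\le t<2w$, if $W$ is critical at time $t$ or $W=W_0$, and if $e_t(W)\ge1$, then $e_{t+1}(W)=e_t(W)-1$.

To bound its failure probability, let $t$ be even, and condition on a spread $B_t$. If $e_t(W)\ge1$, then $B_t$ has a nonzero kernel vector $\rho$ along $W$. The new row $\ell$ raises the rank unless $\ell(\eta)\rho=0$. This expression is an $\mathbb F_q$-linear function, of rank greater than $r$, of the coefficients of $\ell$. So it vanishes with probability at most $q^{-r}$. For odd $t$, argue in the same way with $B_t^T$. By Claim 3.1 and a union bound, $X$ is spread and $(\ast)$ holds with probability $1-O(w^5q^{-r})$.

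Assume $(\ast)$. We prove by induction on $c=0,1,2$ that every variety $W$ of codimension $c$ satisfies
$$e_t(W)\le c+1\qquad\text{for }2^{c+1}t_0\le t\le2w.\tag{1}$$
Let $2^ct_0\le t<2w$, and suppose that $e_t(W)\ge c+1$. Any strictly larger variety $W'$ has $e_t(W')\le c$ by induction, and for $c=0$ there is no such $W'$. So $W$ is critical, and $e_t(W)$ decreases at the next step. At time $2^ct_0$ its value is at most $2^ct_0$. It is therefore at most $c+1$ by time $2^{c+1}t_0$, and it never exceeds $c+1$ afterwards. This proves (1).

At $t=2w$, the number $e_t(W)$ is twice the corank of $X$ along $W$. So (1) shows that the corank is at most one. Finally, $e_t(W_0)$ decreases whenever it is positive, so it is at most $1$ from time $2t_0$ on. Hence $e_{2w}(W_0)=0$. ∎

We now pass to the product. With probability $1-O((wd)^7q^{-r})$, both of the following hold.

(A) Each $X_i$ is nonsingular and spread, and has rank at least $w-1$ along every variety.

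(B) No surface lies in two of the sets $\mathbb V(\det X_i)$, and no curve lies in three.

Here (A) is Claim 3.2. For (B), apply Claim 3.2 to $X_j$, with $W_0$ ranging over the at most $w$ components of $\mathbb V(\det X_i)$. Then apply it to $X_k$, with $W_0$ ranging over the at most $w^2$ curves in $\mathbb V(\det X_i,\det X_j)$. In both cases $W_0$ is independent of the matrix being tested.

A thin matrix has a kernel vector in $\mathbb F_q^w$ along a plane, so (A) excludes thin factors. Under (A) and (B), the rank of $F$ can be below $w-1$ along a curve $W$ only if exactly two factors $X_i,X_j$, with $i<j$, are singular along $W$.

Fix $i<j$, and replace $X_i$ by $X_iP$ for an independent uniform $P\in\mathrm{GL}_w(\mathbb F_q)$. This preserves the distribution of the product, the conditions (A) and (B), and the curves in question. Condition on the original matrices and fix one of these curves. Along it, let $\rho$ span the kernel of $X_i$, and let $\lambda$ span the left kernel of $X_{i+1}\cdots X_j$. By Observation 2.1, the rank of the new product is below $w-1$ only if $\lambda^TP^{-1}\rho=0$.

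Since $X_i$ is spread, the $\mathbb F_q$-linear map $Q\mapsto\lambda^TQ\rho$ on all $w\times w$ matrices has rank greater than $r$. So $P^{-1}$ lies in its kernel with probability at most $4q^{-r}$. Sum over the at most $d^2w^2$ choices of $i,j,W$. Outside these events $\Sigma(F)$ contains no curve, and so $F$ is tame. ∎

## 4 Factoring a tame matrix: Proof of Theorem 2

We prove the lemmas used in Section 1.4.1. Fix a tame matrix $F$ and a good frame with plane $\Pi$. Note that $\Sigma(X_i)\subseteq\Sigma(F)$ in every factorization of $F$.

### 4.1 Slopes

Let $g$ be an absolutely irreducible factor of $\det F$. Then $\Gamma_g=\mathbb V(g)\cap\Pi$ is an integral curve of degree $\deg g$. Let $M$ be a matrix of forms of equal degree that has rank $w-1$ at every point of $\Gamma_g$. Its kernels form a line subbundle $\mathcal L_M\subseteq\mathcal O_{\Gamma_g}^w$, generated by the columns of $\operatorname{adj}M$. Define
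$$\mu(M,g)=-\frac{\deg\mathcal L_M}{\deg g}.$$
The dual of $\mathcal L_M$ is the pullback of $\mathcal O(1)$ under the morphism $p\mapsto\ker M(p)$ to $\mathbb P^{w-1}$. Hence $\mu(M,g)\ge0$, with equality if and only if the kernel is constant on $\Gamma_g$.

The *slope* of $g$ is $\mu(g)=\mu(F,g)$. It is defined because $\Pi$ misses $\Sigma(F)$. Factors that are conjugate over $\mathbb K$ have equal slopes, so each $\mathbb K$-irreducible factor also has a well-defined slope.

**Lemma 4.1 (Slope formula).** *Let $F=X_1\cdots X_d$ over any extension of $\mathbb F$, and let $g$ divide $\det X_i$. Then*
$$\mu(g)=(d-i)(w-1)+\mu(X_i,g),\qquad \mu(X_i,g)+\mu(X_i^T,g)=w-1.$$
*In particular,*
$$(d-i)(w-1)\le\mu(g)\le(d-i+1)(w-1).\tag{2}$$

*Proof.* Work over an algebraically closed field containing both the extension and $\mathbb K$. This changes neither the absolutely irreducible factors nor their slopes.

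Write $F=AX_iB$, where $B=X_{i+1}\cdots X_d$. At each point $p\in\Gamma_g$, both $F$ and $X_i$ have rank exactly $w-1$, and
$$0\ne\operatorname{adj}F(p)=\operatorname{adj}B(p)\cdot\operatorname{adj}X_i(p)\cdot\operatorname{adj}A(p).$$
So $\operatorname{adj}B(p)$ maps the line $\ker X_i(p)$ onto the line $\ker F(p)$. This holds also where $B(p)$ is singular. The entries of $\operatorname{adj}B$ have degree $(d-i)(w-1)$, so they define an isomorphism
$$\mathcal L_{X_i}\cong\mathcal L_F\otimes\mathcal O\big((d-i)(w-1)\big).$$
Taking degrees gives the first identity.

For the second, $\operatorname{adj}X_i$ is a nowhere vanishing section of $\mathcal L_{X_i}\otimes\mathcal L_{X_i^T}\otimes\mathcal O(w-1)$. This bundle therefore has degree zero. ∎

### 4.2 Ordering the factors

The intervals in (2) overlap only at their endpoints. We show that a tie at an endpoint can be broken either way. In the next two lemmas, $F=X_1\cdots X_d$ is a factorization over $\mathbb F$.

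**Lemma 4.2.** *Let $X$ be $X_i$ or $X_i^T$. Counted with multiplicity, at most one absolutely irreducible factor $g$ of $\det X$ has $\mu(X,g)=0$. Such a $g$ is a linear form over $\mathbb F$, and $Xv=g\cdot c$ for some nonzero $v,c\in\mathbb F^w$.*

*Proof.* Work over $\overline{\mathbb F}$, and let $v$ span the constant kernel of $X$ on $\Gamma_g$. The entries of $Xv$ are linear forms that vanish on $\Gamma_g$, and they do not all vanish at $p_0$. So $\Gamma_g$ is a line and $g$ is linear.

On the hyperplane $\mathbb V(g)$, the polynomial matrix $\operatorname{adj}X$ has rank one. By unique factorization it equals $\rho\lambda^T$, where $\rho$ and $\lambda$ are each a vector of forms of a common degree. On $\Gamma_g$, the vector $\rho$ vanishes nowhere and is proportional to $v$. Hence $\rho|_{\Gamma_g}=\varphi v$ for a binary form $\varphi$ with no zero. Thus $\rho$ has degree zero, and $Xv$ vanishes on the whole hyperplane. That is, $Xv=g\cdot c$. We have $c\ne0$ because $\det X\ne0$.

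Suppose also that $Xv'=g'\cdot c'$, with $v'\ne0$ and $g'$ not proportional to $g$. Then $v'$ is not proportional to $v$. So $X$ has rank at most $w-2$ on $\mathbb V(g,g')$, which contradicts tameness. Therefore $g$ is unique. In particular it is proportional to each of its Galois conjugates, and so it can be scaled to lie over $\mathbb F$. The equation $Xv=g\cdot c$ is then a linear system over $\mathbb F$, and we may take $v,c$ over $\mathbb F$.

It remains to show that $g^2\nmid\det X$. After a constant change of columns, $X=[\,gc\mid Z\,]$, where $Z$ has full column rank at every point of $\Gamma_g$. If $g$ divided $\det[\,c\mid Z\,]$, then $c$ would lie in the column space of $Z$ at every such point. We would get $c=Zu$ for a global section $u$ of $\mathcal O_{\Gamma_g}(-1)^{w-1}$. Every such section is zero, whereas $c\neq0$. ∎

**Lemma 4.3 (Exchange).** *Suppose $X_iv=g\cdot c$ and $X_{i+1}^Tv'=g'\cdot c'$, with all the data nonzero and over $\mathbb F$. Then $X_iX_{i+1}=Y_iY_{i+1}$ for linear matrices over $\mathbb F$ with*
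$$\det Y_i\propto(g'/g)\det X_i,\qquad\det Y_{i+1}\propto(g/g')\det X_{i+1}.$$

*Proof.* Write $X_i=A\operatorname{diag}(g,I)P_1$ and $X_{i+1}=P_2\operatorname{diag}(g',I)B$ with $P_1,P_2\in\mathrm{GL}_w(\mathbb F)$. Here the first column of $A$ and the first row of $B$ are constant, and their other entries are linear forms. Splitting $P_1P_2$ into blocks gives
$$P_1P_2=\begin{pmatrix}\alpha&a^T\\ b&Q\end{pmatrix},\qquad X_iX_{i+1}=A\begin{pmatrix}\alpha gg'&g\,a^T\\ g'b&Q\end{pmatrix}B.$$
On $\mathbb V(g,g')$, which has codimension at most two, this product has rank at most $\operatorname{rank}Q$. Tameness forces $Q$ to be invertible. Put $\alpha'=\alpha-a^TQ^{-1}b$, which is nonzero, and set
$$Y_i=A\begin{pmatrix}\alpha'g'&g\,a^T\\0&Q\end{pmatrix},\qquad Y_{i+1}=\begin{pmatrix}g&0\\ g'Q^{-1}b&I\end{pmatrix}B.$$
By the shapes of $A$ and $B$, both are matrices of linear forms. Multiplying out gives the stated product and determinants. ∎

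A *sorted list* is a list of the $\mathbb K$-irreducible factors of $\det F$, with multiplicity, in order of non-increasing slope.

**Lemma 4.4.** *Suppose $F$ has a factorization over $\mathbb F$. Then every sorted list splits into $d$ consecutive blocks of total degree $w$. If $h_1,\dots,h_d$ are the products of these blocks, then $F$ has a factorization over $\mathbb F$ with $\det X_i\propto h_i$ for all $i$.*

*Proof.* Take any factorization over $\mathbb F$. List the factors of $\det X_1$ by non-increasing slope, then those of $\det X_2$, and so on. By (2) this is a sorted list, and the lemma holds for it. Every other sorted list is obtained by permuting runs of equal slope.

Permuting a run that lies inside one block changes no block product. By (2), any other run meets exactly two blocks $i$ and $i+1$, and has slope $(d-i)(w-1)$. By Lemma 4.1, its members in block $i$ have $\mu(X_i,\cdot)=0$, and its members in block $i+1$ have $\mu(X_{i+1}^T,\cdot)=0$. By Lemma 4.2, the run consists of one linear form from each block. Lemma 4.3 gives a factorization over $\mathbb F$ in which these two forms have changed places and nothing else has moved. Apply this to one run at a time. ∎

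### 4.3 Computing the slopes

**Lemma 4.5.** *Let $G$ be a $\mathbb K$-irreducible factor of $\det F|_\Pi$. Choose a row of $\operatorname{adj}F|_\Pi$ that is nonzero modulo $G$, and let $J$ be the ideal generated by $G$ and the entries of that row. Then*
$$\mu(G)\cdot\deg G=\dim\big(\mathbb K[z_0,z_1,z_2]/J\big)_{3wd}.$$

*Proof.* Such a row exists because $\operatorname{adj}F$ vanishes nowhere on $\Pi$. Say it is row $k$. The curve $\mathbb V(G)$ is reduced, and the kernel of $F$ is a line bundle $\mathcal L$ on it. The $k$-th coordinate is a section of the dual of $\mathcal L$. Since the columns of $\operatorname{adj}F$ generate $\mathcal L$, the zero scheme of this section is defined by $J$.

This scheme is finite, because $G$ is coprime to some entry of the row. Its length is therefore $-\deg\mathcal L$. Summing over the conjugate components of $\mathbb V(G)$ gives $-\deg\mathcal L=\mu(G)\deg G$. Now apply Claim 2.1 with $D=wd$. ∎

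### 4.4 Recovering the matrices

Given a factorization $F=X_1\cdots X_d$ over any extension of $\mathbb K$, put
$$D_i=X_{i+1}(p_0)\cdots X_d(p_0),\qquad \widehat X_i=D_{i-1}^{-1}X_iD_i.$$
Then $\widehat X_i(p_0)=I$, and $(F(p_0)\widehat X_1)\widehat X_2\cdots\widehat X_d$ is an equivalent factorization.

**Lemma 4.6.** *Suppose $\det X_i\propto h_i$ for all $i$. Then the only solution of the system in step 5 is $R=(\widehat X_i\cdots\widehat X_d)(tp_0+p_j)$. Consequently $\widehat X_i(p_j)=A_{ij}-A_{i+1,j}$.*

*Proof.* Put $k=d-i+1$, $\Phi=F(tp_0+p_j)$ and $H=(h_i\cdots h_d)(tp_0+p_j)$. The stated $R$ is monic of degree $k$, and $\det R\propto H$. It is a right factor of $\Phi$, say $\Phi=BR$. So $R\operatorname{adj}\Phi=\det R\cdot\operatorname{adj}B$, and $R$ is a solution.

Let $\Lambda$ be the module of polynomial row vectors $v$ with $v\operatorname{adj}\Phi\equiv0\pmod H$. The line $p_0p_j$ misses $\Sigma(F)$, so the Smith form of $\Phi$ is
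$$\Phi=U\operatorname{diag}(1,\dots,1,\Delta)V$$
with $U,V$ unimodular and $H\mid\Delta$. Thus $\operatorname{adj}\Phi\propto V^{-1}\operatorname{diag}(\Delta,\dots,\Delta,1)U^{-1}$. It follows that $v\in\Lambda$ if and only if $H$ divides the last entry of $vV^{-1}$. So $\Lambda$ has codimension $\deg H=kw$ as a vector space.

The row module of $R$ lies in $\Lambda$. It also has codimension $kw$, because $R$ is monic, and so it equals $\Lambda$. In particular, $\Lambda$ contains no nonzero vector of degree less than $k$. The rows of the difference of two solutions lie in $\Lambda$ and have degree less than $k$, so the solution is unique.

Finally, $\widehat X_l(tp_0+p_j)=tI+\widehat X_l(p_j)$, and hence $A_{ij}=\sum_{l\ge i}\widehat X_l(p_j)$. ∎

This completes the analysis of Algorithm 1.

**Uniqueness.** Suppose no $X_i$ is thin. By Lemmas 4.1 and 4.2, the first inequality in (2) is strict for every factor of every $\det X_i$. Hence every ordering of the absolutely irreducible factors of $\det F$ by non-increasing slope has the same block products, namely $\det X_1,\dots,\det X_d$.

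By Lemma 4.1, any other factorization $Y_1\cdots Y_d$, over any extension, gives such an ordering. So $\det Y_i\propto\det X_i$ for all $i$. Lemma 4.6 then gives $\widehat Y_i=\widehat X_i$, and the two factorizations are equivalent. ∎

## 5 Hardness in codimension two: Proof of Theorem 3

We reduce from 3-PARTITION, which is NP-complete with its input written in unary [GJ79]. An instance consists of integers $a_1,\dots,a_{3d}$ with $w/4<a_j<w/2$ and $\sum_ja_j=wd$. The question is whether they can be split into $d$ groups of sum $w$. After scaling, we may assume $w\ge\max(d,200)$.

Choose $\alpha_j\in\mathbb F_{q^{a_j}}$ successively, so that $\alpha_j^w$ has degree $a_j$ over $\mathbb F_q$ and is not conjugate to any earlier $\alpha_l^w$. At most $w(2q^{a_j/2}+wd)<q^{a_j}/2$ elements fail, so random trials succeed in expected polynomial time. Let $u_j\in\mathbb F_q[s]$ be the minimal polynomial of $\alpha_j$. It has degree $a_j$.

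Regard $\mathbb F_q[s]$ as a free module over $\mathbb F_q[x_1]$, where $x_1=s^w$, with basis $1,s,\dots,s^{w-1}$. Let $M(u)$ be the matrix of multiplication by $u$. It has three properties.

- $M(uu')=M(u)M(u')$.
- If $\deg u\le kw$, the entries of $M(u)$ have degree at most $k$.
- For monic $u$, we have $\det M(u)=\pm\prod_{u(\alpha)=0}(x_1-\alpha^w)$, because $M(s)$ has characteristic polynomial $z^w-x_1$.

Put $F=M(u_1\cdots u_{3d})$. Its determinant is a product of distinct irreducible polynomials of degrees $a_1,\dots,a_{3d}$, so it is squarefree of degree $wd$. The homogenization of $F$ therefore has rank at least $w-1$ wherever $(x_0,x_1)\ne(0,0)$. Viewed in $n$ variables, $F$ has $\Sigma(F)=\mathbb V(x_0,x_1)$, of codimension two.

A partition of the $a_j$ groups the $u_j$ into $d$ polynomials of degree $w$, and applying $M$ gives a factorization of $F$. Conversely, in any factorization each $\det X_i$ has degree at most $w$, and these degrees sum to $wd$. So each degree equals $w$, and the irreducible factors of the $\det X_i$ give a partition. ∎

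## 6 ABP reconstruction at every width: Proof of Theorem 4

We guess a small part of the ABP and solve for the rest. The linear system we use is the system of "minors" from [KNS19, Section 4.2].

We may assume $q>d$, since the statement is vacuous otherwise. The input polynomial $f$ has at most $2^{n+d}$ coefficients, and we interpolate them. Let $m=\lceil\log_2w\rceil$. If $n\le2m$ or $d\le2m$, exhaustive search already meets the time bound, so assume $n,d>2m$.

Call $X_i$ *inner* if $m<i\le d-m$. Let a bar denote the substitution $x_j=0$ for all $j>2m+1$. Enumerate all choices of the $2m$ outer matrices and of the barred inner matrices. There are $q^{O(w^2(n+d)m)}$ choices.

For $j>2m+1$, let $c_{iab}$ be the coefficient of $x_j$ in entry $(a,b)$ of the inner matrix $X_i$. For the correct choice,
$$\overline{\partial f/\partial x_j}=K_j+\sum_{i\text{ inner}}\ \sum_{a,b\in[w]}c_{iab}\,(\bar X_1\cdots\bar X_{i-1})_a\,(\bar X_{i+1}\cdots\bar X_d)_b,\tag{3}$$
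where $K_j$ is the known contribution from differentiating the outer matrices. For each choice, solve these linear systems, expand the resulting ABP, and compare it with $f$. This succeeds if the polynomials multiplying the $c_{iab}$ in (3) are linearly independent.

We exhibit one ABP for which they are. Let the first $m$ matrices compute $w$ distinct multilinear monomials $\pi_a$ in $x_1,\dots,x_m$, by branching on one variable per layer. Let the last $m$ matrices likewise compute $w$ distinct monomials $\nu_b$ in $x_{m+1},\dots,x_{2m}$. Let the inner matrices be $(x_{2m+1}-\gamma_i)I$, with distinct $\gamma_i$. The polynomials in (3) become
$$\pi_a\nu_b\prod_{l\text{ inner},\ l\ne i}(x_{2m+1}-\gamma_l),$$
and these are linearly independent. So some maximal minor of their coefficient matrix is a nonzero polynomial in the coefficients of the ABP. Its degree is at most $w^2d^2$, and the Schwartz–Zippel lemma finishes the proof. ∎

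## A Proof of two claims

**Proof of Claim 2.1.** Extend the field to its algebraic closure, and let $\mathcal R$ be the polynomial ring. For $t\ge D$ we have $J_t=J_D\mathcal R_{t-D}$. Since $J$ has finitely many zeros, two general forms $f_1,f_2\in J_D$ are coprime. Let $Z$ be the finite scheme that they define. Dehomogenize by a linear form with no zero on $Z$, and let $\mathcal A$ be the coordinate ring of $Z$.

The ideal $(f_1,f_2)$ is saturated, and its quotient has dimension $D^2$ in every degree $t\ge2D-2$. So the map $(\mathcal R/(f_1,f_2))_t\to\mathcal A$ is bijective in these degrees. In particular $\mathcal R_{2D}$ maps onto $\mathcal A$, and $J_{3D}=J_D\mathcal R_{2D}$ maps onto the ideal $J_D\mathcal A$. Hence $(\mathcal R/J)_{3D}\cong\mathcal A/J_D\mathcal A$. The right side is the coordinate ring of the scheme defined by $J$. ∎

**Proof of Claim 2.2.** We show that the conditions follow from the nonvanishing of polynomially many nonzero polynomials, each of degree $(wdn)^{O(1)}$ in the coordinates of the $p_j$. The Schwartz–Zippel lemma then gives the claim.

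For linear independence and condition 1, take $\det[p_0\,\cdots\,p_n]$ and $\det F(p_0)$.

For condition 2, note that the entries of $\operatorname{adj}F$ have a common degree, and their zero set has codimension at least three. So three general linear combinations of them, over $\overline{\mathbb K}$, have no common zero on a general plane. The resultant of their restrictions to the span of three points is a nonzero polynomial of degree at most $3(wd)^3$ in those points. Apply it to $(p_0,p_1,p_j)$ for each $j\ge2$.

For condition 3, let $g$ be an absolutely irreducible factor of $\det F$, of degree $\delta$. If $\delta=1$, its restriction is nonzero by condition 1. If $\delta\ge2$, Bertini's theorem shows that some Noether form of $g(z_0p_0+z_1p_1+z_2p_2)$ is a nonzero polynomial in $p_0,p_1,p_2$. Its degree is at most $12\delta^7$. Finally, distinct factors $g,g'$ stay distinct whenever the nonzero polynomial $g(p_0)g'(p_1)-g(p_1)g'(p_0)$ does not vanish. ∎
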